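\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bnu}{\bar\nu}
\newcommand{\W}{{W^s_r(D)}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Sharp error estimates for universal Kriging with polyharmonic splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order of the worst-case error of universal Kriging with
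polyharmonic splines on bounded Lipschitz domains of dimension $d\ge2$,
simultaneously in the fill distance, the separation radius and the nugget. The
error is measured in Sobolev semi-norms $W^s_r$ of integer order, with
$1\le r\le\infty$. We prove matching upper and lower bounds for the approximation
error, for the effect of deterministic noise and for the effect of Gaussian noise.
This puts the error estimate of Avesani, Kempf, Multerer and Wendland into its
optimal form. At a fixed noise level, the $L_r$-error tends to zero with the fill
distance, whatever the mesh ratio. At a fixed fill distance, however, the worst-case
effect of the noise does not tend to zero with the noise level. Targets outside the
native space are covered as well. For them the bounds also match, except for one
planar case in which they differ by the square root of a logarithm.
\end{abstract}

\maketitle

\section{Introduction}

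\subsection{Motivation}
Universal Kriging with a polyharmonic generalized covariance of order $k>d/2$
reconstructs a function $Z$ on $D\subset\R^d$ from observations
$y_i=Z(x_i)+\varepsilon_i$. Its accuracy is customarily described by the fill
distance $h$ of the data sites, their separation radius $q$, and the nugget $\nu^2$.
Throughout, we write
\[
\kappa=k-\frac d2,\qquad \omega=k-s-d\Big(\frac12-\frac1r\Big)_+ .
\]
Along with their samplet-based solver, Avesani, Kempf, Multerer and Wendland
\cite[Theorem~2.9]{AKMW} proved that the Kriging predictor $\mu$ satisfies
\begin{equation}\label{eq:old}
\E|Z-\mu|_\W\le Ch^\omega(1+\nu h^{-\kappa})
\big(|Z|_{BL_k(D)}+\nu^{-1}\E\|\beps\|_2\big).
\end{equation}
For Gaussian noise of variance $\nu^2$, the resulting bound on the noise in
$L_2(D)$ is $C(h/q)^{d/2}(h^\kappa+\nu)$, see \cite[Corollary~2.10]{AKMW}. This
bound does not vanish as $h\to0$, it does not vanish as $\nu\to0$, and it blows up
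with the mesh ratio $h/q$. We show that the first and the third feature can be
removed. The second is a true property of the predictor once the mesh ratio is
unrestricted.

\subsection{Literature review}
Evenly spread sites are well understood. Utreras \cite{Utreras} obtained the
optimal statistical rates in $W^s_2$ for thin plate smoothing splines at
quasi-uniform sites, so convergence at a fixed noise level is classical in that
case. Tuo and Zou \cite{TuoZou} gave two-sided bounds for pointwise and uniform
errors of kernel ridge regression. These rest on a comparison of the empirical and
the continuous $L_2$-norm, which holds for quasi-uniform and for random sites. The
recent analyses \cite{FW,SA} also assume quasi-uniformity.

For general sites, the standard tool is a sampling inequality, see \cite{WR}.
Narcowich, Ward and Wendland \cite{NWW} bounded the interpolation error for targets
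of smoothness $\beta<k$ at the price of a factor $(h/q)^{k-\beta}$. Wynne, Briol and
Girolami \cite{WBG} added a nugget and noise, which enters through
$\E\|\beps\|_2$ as in \eqref{eq:old}. De Marchi and Schaback \cite{DMS} proved
stability of interpolation with a factor $(h/q)^\kappa$. In the opposite
direction, an example of Johnson, reported in \cite[Theorem~1.1]{BL}, shows that
interpolants of rough functions may diverge if $h/q\to\infty$. We do not know of a
published estimate that is sharp in $h$, $q$ and $\nu$ together.

\subsection{The approach taken}
The nugget turns $h$ and $q$ into two effective lengths, and the separation acts as
a minimal nugget. We therefore set
\begin{equation}\label{eq:scales}
H=\max\big\{h,(\nu^2h^d)^{\frac1{2k}}\big\},\qquad
T=\max\big\{q,(\nu^2q^d)^{\frac1{2k}}\big\},\qquad
\bnu=\max\{\nu,q^\kappa\}.
\end{equation}
The upper bounds come from a sampling inequality at scale $H$ and a splitting at
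scale $T$. The band-limited splitting follows \cite{NWW}, bounding the variance by an
energy estimate is done as in \cite{TuoZou}, and chaining was applied to Kriging in
\cite{WTW}. For derivatives of order $s\ge\kappa$ we use a covering adapted to the
holes of the data set, an idea taken from Krieg and Sonnleitner \cite{KS}.

The lower bounds are the main new step. We place sites very close to a hyperplane
$\{x_d=0\}$ and call the resulting set a \emph{screen}. The polynomial $x_d^{k-1}$
is tiny on a screen. Nevertheless, the screen forces the spline to reproduce the
normal derivative of order $k-1$ of this polynomial, so that tiny data produce a
large spline. Our two screens are modelled on critical scalings from homogenization.
These are the oscillating boundaries of Arrieta and Lamberti \cite{AL}, related to
the Babu\v{s}ka paradox, and the small holes of Cioranescu and Murat \cite{CM}.

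\subsection{Contributions}
Let $d\ge2$, and let $s$ be an integer. Fractional orders, which \cite{AKMW}
allows, are not treated.
\begin{itemize}
\item We replace \eqref{eq:old} by
\[
|Z-\mu|_\W\le CH^\omega\big(|Z|_{BL_k(D)}+\bnu^{-1}\|\beps\|_2\big)
\]
and show that both terms are attained for all $h$, $q$ and $\nu$ with $q\le h/4$
and $H$ small.
\item For Gaussian noise of variance $\nu^2$ and $r<\infty$, we show that the
worst-case expected noise term has the exact order
\[
\min\{1,\nu q^{-\kappa}\}\,\big(H^{\kappa-s}+T^{\kappa-s}\big).
\]
For $r=\infty$, this is multiplied by $\sqrt{\log(1/H)}$.
\item For $Z\in H^\beta(D)$ with $d/2<\beta<k$, we show that the approximation
error has the order $H^\omega T^{\beta-k}$. If $d=2$ and $\nu>q^\kappa$, our lower
bound falls short of this by a factor $\sqrt{\log(eH/T)}$.
\item The case $\nu=0$ is included. In particular, the mesh ratio exponents
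$k-\beta$ of \cite{NWW} and $\kappa$ of \cite{DMS} cannot be lowered for
polyharmonic splines.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:upper} fixes the setting and proves the upper bounds.
Section~\ref{sec:lower} constructs the screens, proves the lower bounds and
specializes the result to the setting of \cite{AKMW}.
Section~\ref{sec:conclusion} concludes.

\section{Universal Kriging and polyharmonic splines}\label{sec:upper}

\subsection{Universal Kriging}
Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain and let $k>d/2$ be an
integer, so that $k\ge2$. We fix
\begin{equation}\label{eq:param}
\frac d2<\beta\le k,\qquad 1\le r\le\infty,\qquad s\in\mathbb N_0,\qquad
s\le\beta-d\Big(\frac12-\frac1r\Big)_+,
\end{equation}
where the last inequality is strict if $r=\infty$. In particular, $\omega\ge0$.
Unless indicated otherwise, positive constants $c$, $C$ and those implied by
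$\asymp$ depend only on $D$, $k$, $\beta$, $s$ and $r$. Balls $B(x,R)$ are open,
and $\Pol_{k-1}$ denotes the polynomials of degree less than $k$.

For $0<q\le h$, let $\X(h,q)$ be the class of all sets
$X=\{x_1,\dots,x_N\}\subset D$ with
\[
\sup_{x\in D}\min_i\|x-x_i\|_2\le h,\qquad \min_{i\ne j}\|x_i-x_j\|_2\ge2q .
\]
Given $\nu\ge0$, the quantities \eqref{eq:scales} satisfy
\begin{equation}\label{eq:rel}
q\le T\le H,\qquad \bnu^2=T^{2k}q^{-d}\le H^{2k}h^{-d}=\max\{\nu^2,h^{2\kappa}\}.
\end{equation}

The Beppo-Levi space $BL_k(\R^d)$ carries the semi-inner product
\[
(f,g)_k=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\int_{\R^d}\partial^\alpha f\,
\partial^\alpha g\,dx .
\]
We write $|f|_k$ for its semi-norm, and $|f|_{k,B}=|f|_{BL_k(B)}$ if the integral
is restricted to $B$. Let $\mathcal K$ be the fundamental solution of $(-\Delta)^k$
that is a multiple of $\|x\|_2^{2\kappa}$ for odd $d$ and of
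$\|x\|_2^{2\kappa}\log\|x\|_2$ for even $d$. Another normalization would only
rescale $\nu$. For $\Pol_{k-1}$-unisolvent $X$ and $\bs v\in\R^N$, the Kriging
system defines a unique function
\[
u=\Q\bs v=\sum_{i=1}^Nc_i\mathcal K(\cdot-x_i)+p,\qquad p\in\Pol_{k-1},
\]
whose coefficient vector $\bs c$ annihilates $\Pol_{k-1}|_X$ and which satisfies
\begin{equation}\label{eq:EL}
u|_X+\nu^2\bs c=\bs v,\qquad (u,f)_k=\langle\bs c,f|_X\rangle
\quad\text{for all }f\in BL_k(\R^d),
\end{equation}
see \cite{Duchon,Wahba}. For $\nu>0$, it minimizes
$\|\bs v-u|_X\|_2^2+\nu^2|u|_k^2$, and for $\nu=0$ it interpolates $\bs v$. We
abbreviate $\Q(f|_X)$ by $\Q f$. The predictor is $\mu=\Q\bs y$, so that
\[
Z-\mu=(Z-\Q Z)-\Q\beps .
\]
In the case of Gaussian noise, $\beps\sim\mathcal N(\bs0,\sigma^2\bs I)$, we allow
$\sigma$ to differ from $\nu$.

\subsection{Sampling and stability inequalities}
We work with the energy
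\[
\en f_B^2=|f|_{k,B}^2+\bnu^{-2}\|f\|_{\ell_2(X\cap B)}^2,\qquad
\en f=\en f_{\R^d}.
\]
The first lemma is a local sampling inequality that benefits from the number of
sites.

\begin{lemma}\label{lem:local}
There is $\eta\in(0,1)$ with the following property. Let $B=B(x,R)$ with $x\in D$
and $R\le1$. If every ball of radius $\eta R$ in $D\cap B$ contains at least
$n_0>0$ points of a finite set $X$, then every $f\in H^k(B)$ satisfies
\[
\|f(x+R\,\cdot)\|_{H^k(B(0,1))}\le
C\big(R^\kappa|f|_{k,B}+n_0^{-1/2}\|f\|_{\ell_2(X\cap B)}\big).
\]
The same holds with $\R^d$ in place of $D$.
\end{lemma}

\begin{proof}
By the interior cone condition, $D\cap B$ contains a ball of radius $cR$. In the
concentric ball of half that radius, place a scaled copy $\{z_j\}$ of a fixed
unisolvent set. Then $\|p\|_{L_\infty(B)}\le C\max_j|p(z_j)|$ for
$p\in\Pol_{k-1}$. For small $\eta$, the balls $B(z_j,\eta R)$ lie in $D\cap B$, and
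Markov's inequality gives $|p-p(z_j)|\le C\eta\|p\|_{L_\infty(B)}$ on them. Let
$M_j$ denote the arithmetic mean over $X\cap B(z_j,\eta R)$. For $\eta$ small
enough, we obtain
\[
\|p\|_{L_\infty(B)}\le C\max_j|M_jp|.
\]
By the Bramble--Hilbert lemma, some $p\in\Pol_{k-1}$ satisfies
$\|f-p\|_{L_\infty(B)}\le CR^\kappa|f|_{k,B}$. Since
$|M_jf|\le n_0^{-1/2}\|f\|_{\ell_2(X\cap B)}$, the asserted bound holds for
$\|f\|_{L_\infty(B)}$. On the unit ball, the $H^k$-norm is equivalent to the sum of
the $L_\infty$-norm and the semi-norm of order $k$, which gives the claim.
\end{proof}

\begin{definition}
A ball of radius $a$ is \emph{heavy} if it contains at least $\bnu^2a^{-2\kappa}$
sites. A ball $B(x,R)$ with $x\in D$ and $R\le1$ is \emph{resolved} if every ball of
radius $\eta R$ in $D\cap B(x,R)$ is heavy.
\end{definition}

Any ball that contains a heavy ball is heavy. For a resolved ball,
Lemma~\ref{lem:local} yields
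\begin{equation}\label{eq:resolved}
\|f(x+R\,\cdot)\|_{H^k(B(0,1))}\le CR^\kappa\en f_{B(x,R)} .
\end{equation}
For the rest of this section, let $X\in\X(h,q)$ and $H\le\eta/8$, and let $R_0$ be
the power of two in $[4H/\eta,8H/\eta)$.

\begin{lemma}\label{lem:global}
For every $x\in D$, the ball $B(x,R_0)$ is resolved. Moreover, $X$ is
$\Pol_{k-1}$-unisolvent and
\[
|f|_\W\le CH^\omega\en f\qquad\text{for all }f\in BL_k(\R^d).
\]
\end{lemma}

\begin{proof}
Let $B(z,a)\subset D$ with $a\ge4H$. The closed balls of radius $h$ around the sites
in $B(z,a)$ cover $B(z,a/2)$. By \eqref{eq:rel}, the number of these sites is thus
at least $(H/h)^d\ge\bnu^2H^{-2\kappa}$. Hence $B(z,a)$ is heavy, and $B(x,R_0)$ is
resolved. Unisolvency follows by applying \eqref{eq:resolved} to polynomials.

For $r\ge2$, the Sobolev embedding and \eqref{eq:resolved} give
$|f|_{W^s_r(B)}\le CH^\omega\en f_B$ for $B=B(x,R_0)$. We sum over a cover of $D$ by
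such balls with bounded overlap and use $\ell_2\subset\ell_r$. The case $r<2$
follows from the case $r=2$ by H\"older's inequality.
\end{proof}

We fix a function $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on
$B(0,1/2)$.

\begin{lemma}\label{lem:stab}
Let $\bs v\in\R^N$, let $\bs c$ be the coefficient vector of $\Q\bs v$, and let
$f\in BL_k(\R^d)$. Then
\[
\en{\Q\bs v}\le C\bnu^{-1}\|\bs v\|_2,\qquad
\|\bs c\|_2\le C\bnu^{-2}\|\bs v\|_2,\qquad
\en{f-\Q f}\le|f|_k .
\]
\end{lemma}

\begin{proof}
Let $u=\Q\bs v$. By \eqref{eq:EL}, we have $|u|_k^2=\langle\bs c,u|_X\rangle$ and
\[
\|\bs v\|_2^2=\|u|_X\|_2^2+2\nu^2|u|_k^2+\nu^4\|\bs c\|_2^2 .
\]
This shows $\|u|_X\|_2\le\|\bs v\|_2$, and it proves the first two bounds if
$\bnu=\nu$. Testing \eqref{eq:EL} with $\sum_ic_i\chi((\cdot-x_i)/q)$, whose terms
have disjoint supports, gives $\|\bs c\|_2\le Cq^{-\kappa}|u|_k$. Together with
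$|u|_k^2\le\|\bs c\|_2\|\bs v\|_2$, this proves them if $\bnu=q^\kappa$.

Finally, let $\bs v=f|_X$ and $e=f-u$. Then $e|_X=\nu^2\bs c$ and
$(u,e)_k=\nu^2\|\bs c\|_2^2$. Since $\nu\le\bnu$, we get
$|f|_k^2=|u|_k^2+2\nu^2\|\bs c\|_2^2+|e|_k^2\ge\en e^2$.
\end{proof}

\subsection{Error estimation}
We put $\Gamma=\sqrt{\log(1/H)}$ if $r=\infty$, and $\Gamma=1$ otherwise.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:param}. Let $0<q\le h$, $\nu\ge0$, $H\le\eta/8$ and
$X\in\X(h,q)$. For $Z\in H^\beta(D)$, $\bs v\in\R^N$ and
$\beps\sim\mathcal N(\bs0,\sigma^2\bs I)$, we have
\begin{align}
|Z-\Q Z|_\W&\le CH^\omega T^{\beta-k}\|Z\|_{H^\beta(D)},\label{eq:A}\\
|\Q\bs v|_\W&\le CH^\omega\bnu^{-1}\|\bs v\|_2,\label{eq:B}\\
\E|\Q\beps|_\W&\le C\sigma\Gamma\bnu^{-1}\big(H^{\kappa-s}+T^{\kappa-s}\big).
\label{eq:C}
\end{align}
\end{theorem}

\begin{proof}
The bound \eqref{eq:B} follows from Lemmas~\ref{lem:global} and~\ref{lem:stab}.

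\emph{Proof of \eqref{eq:A}.} Let $\|Z\|_{H^\beta(D)}=1$ and extend $Z$ boundedly to
$H^\beta(\R^d)$. Write $Z=g+f$, where $\hat g$ is the restriction of $\hat Z$ to
$\|\xi\|_2\le1/T$. Then
\[
|g|_k\le CT^{\beta-k},\qquad \|f\|_{L_2(\R^d)}\le CT^\beta,\qquad
|f|_\W\le CT^{\omega+\beta-k}.
\]
The last bound is the homogeneous Sobolev inequality if $2\le r<\infty$. It follows
from H\"older's inequality if $r<2$, and from the Cauchy--Schwarz inequality in the
Fourier inversion formula if $r=\infty$. The scaled Sobolev embedding on the disjoint
balls $B(x_i,q)$ and \eqref{eq:rel} give
\[
\|f|_X\|_2^2\le C\big(q^{-d}\|f\|_{L_2(\R^d)}^2+q^{2\beta-d}\|f\|_{H^\beta(\R^d)}^2\big)
\le Cq^{-d}T^{2\beta}=C\bnu^2T^{2(\beta-k)} .
\]
Now write $Z-\Q Z=f+(g-\Q g)-\Q f$. By Lemma~\ref{lem:stab}, the last two terms have
energy at most $CT^{\beta-k}$. Lemma~\ref{lem:global} and $T^\omega\le H^\omega$
yield \eqref{eq:A}.

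\emph{Proof of \eqref{eq:C} for $s<\kappa$.} Fix $\alpha$ with $|\alpha|=s$. For
$x\notin X$, the variable $\partial^\alpha\Q\beps(x)$ is a centered Gaussian with
standard deviation $\sigma S(x)$, where
\[
S(x)=\sup_{\|\bs v\|_2\le1}|\partial^\alpha\Q\bs v(x)| .
\]
For $r<\infty$, Jensen's inequality and Fubini's theorem therefore give
\begin{equation}\label{eq:fubini}
\E\|\partial^\alpha\Q\beps\|_{L_r(D)}\le C\sigma\|S\|_{L_r(D)} .
\end{equation}
If $s<\kappa$, then $\kappa-s\ge1/2$, so that $H^k$ embeds into $C^{s,1/4}$ on the
unit ball. Let $S_0=H^{\kappa-s}/\bnu$. By \eqref{eq:resolved} with $R=R_0$ and
Lemma~\ref{lem:stab}, every $u=\Q\bs v$ with $\|\bs v\|_2\le1$ satisfies
\[
|\partial^\alpha u(x)|\le CS_0,\qquad
|\partial^\alpha u(x)-\partial^\alpha u(x')|\le CS_0\big(\|x-x'\|_2/H\big)^{1/4},
\qquad x,x'\in D.
\]
The first bound settles the case $r<\infty$. By the second, for $0<\tau\le1$ the
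set $D$ is covered by $C(H\tau^4)^{-d}$ balls of radius $C\tau\sigma S_0$ in the
canonical metric of the process $\partial^\alpha\Q\beps$. Dudley's entropy bound
\cite[Chapter~11]{LT} gives
$\E\|\partial^\alpha\Q\beps\|_{L_\infty(D)}\le C\sigma S_0\sqrt{\log(1/H)}$.

\emph{Proof of \eqref{eq:C} for $s\ge\kappa$.} Here $r<\infty$, and by H\"older's
inequality we may assume $r\ge2$. In view of \eqref{eq:fubini}, it suffices to show
$\|S\|_{L_r(D)}\le CT^{\kappa-s}/\bnu$.

Choose a radial $\varphi\in C_c^\infty(B(0,1))$ with $\int\varphi=1$ and
$\int\varphi(x)\|x\|_2^{2j}dx=0$ for $1\le j<k$, and let
$\varphi_b=b^{-d}\varphi(\cdot/b)$. By Pizzetti's formula, the spherical means of a
solution of $\Delta^kf=0$ are polynomials of degree less than $k$ in the squared
radius. Hence convolution with $\varphi_b$ reproduces such solutions, among them all
polynomials of degree less than $2k$. Consequently,
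$\Psi=\mathcal K-\varphi*\mathcal K$ is supported in the closed unit ball, and
$u=\Q\bs v$ satisfies
\begin{equation}\label{eq:split}
u=\varphi_b*u+b^{2\kappa}\sum_ic_i\Psi\big((\cdot-x_i)/b\big)
\qquad\text{for all }b>0 .
\end{equation}
For even $d$, we used here that $\|x\|_2^{2\kappa}$ is a polynomial of degree less
than $2k$. Since $2\kappa-s+d/r=\kappa+\omega>0$, we have
$\partial^\alpha\Psi\in L_r(\R^d)$.

For $x\in D$, let $a(x)$ be the infimum of all $a$ for which $B(x,a)$ is heavy. This
function is $1$-Lipschitz and at most $R_0$. A ball of radius $a$ contains at most
$(1+a/q)^d$ sites, so \eqref{eq:rel} implies $a(x)\ge cT$. By Besicovitch's covering
theorem, $D$ is covered with bounded overlap by balls $B_j=B(z_j,a_j/4)$, where
$z_j\in D$ and $a_j=a(z_j)$. In particular, $\sum_j|B_j|\le C$. On $D\cap B_j$, we
use \eqref{eq:split} with the power of two $b=b_j\in(a_j/8,a_j/4]$. Let
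$\|\bs v\|_2\le1$.

By Lemma~\ref{lem:stab}, the derivative $\partial^\alpha$ of the second term in
\eqref{eq:split} is bounded by
\[
F_j(x)=C\bnu^{-2}b_j^{2\kappa-s}
\Big(\sum_i\big|(\partial^\alpha\Psi)\big((x-x_i)/b_j\big)\big|^2\Big)^{1/2}.
\]
On $B_j$, only the sites in $B(z_j,a_j/2)$ contribute. This ball is not heavy, so
there are at most $C\bnu^2b_j^{-2\kappa}$ of them. The triangle inequality in
$L_{r/2}$ gives
\begin{equation}\label{eq:near}
\|F_j\|_{L_r(B_j)}\le C\bnu^{-1}b_j^{\kappa-s+d/r}
\le C\bnu^{-1}T^{\kappa-s}|B_j|^{1/r}.
\end{equation}

For the first term in \eqref{eq:split}, let $x\in D\cap B_j$. We run through the
radii $R=b_j,2b_j,\dots$ until $B(x,R)$ is resolved, which happens at $R_0$ at the
latest. Let $n$ be the number of doublings. By polynomial reproduction and the
Bramble--Hilbert lemma, each doubling changes $\partial^\alpha\varphi_R*u(x)$ by at
most $CR^{\kappa-s}|u|_k$. At the final radius, \eqref{eq:resolved} bounds this
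quantity by $CR^{\kappa-s}\en u$. Since $s\ge\kappa$ and $R\ge cT$, we obtain
\[
|\partial^\alpha\varphi_{b_j}*u(x)|\le C(1+n)\,\bnu^{-1}T^{\kappa-s}.
\]
It remains to count the doublings. Suppose that $R\ge b_j$ and $B(x,R)$ is not
resolved. Then some ball $B(z,\eta R)\subset D\cap B(x,R)$ is not heavy, and hence
\[
\eta R\le a(z)\le a(x)+R\le11R .
\]
Choose $i$ with $z\in B_i$. Then $a_i\asymp R$, and $x$ lies in the concentric
dilate $B_i^*=C_1B_i$ for a suitable constant $C_1$. Each $i$ arises from at most
$C$ dyadic radii. Therefore $n\le C\sum_i1_{B_i^*}(x)$, and
\begin{equation}\label{eq:S}
S\le F_j+C\bnu^{-1}T^{\kappa-s}\Big(1+\sum_i1_{B_i^*}\Big)
\qquad\text{almost everywhere on }D\cap B_j .
\end{equation}
Let $g\ge0$ have norm one in $L_{r'}(\R^d)$, where $r'>1$ is the conjugate exponent,
and let $\mathcal Mg$ be its Hardy--Littlewood maximal function. Then
\[
\sum_i\int_{B_i^*}g\le C\sum_i\int_{B_i}\mathcal Mg
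\le C\|\mathcal Mg\|_{L_{r'}(\R^d)}\le C .
\]
Thus $\|\sum_i1_{B_i^*}\|_{L_r(\R^d)}\le C$. Together with \eqref{eq:near} and
\eqref{eq:S}, this gives the required bound on $S$.
\end{proof}

\section{Sharpness of the error estimates}\label{sec:lower}
In this section, we assume $0<q\le h/4$ and $H\le h_0$. The constant $h_0>0$ is
chosen sufficiently small after all other constants have been fixed.

\subsection{Cells and test functionals}
Let $\Omega=(-1,1)^d$. By \emph{cells of size $\ell$} we mean disjoint cubes
$z_j+\ell\Omega\subset D$, $j=1,\dots,J$, with $J\ge c\ell^{-d}$. They exist for all
small $\ell$. The letter $I$ denotes a nonempty subset of $\{1,\dots,J\}$, and $m$ is
its cardinality. For $g\in C_c^\infty(\Omega)$, we set
\[
g^I=\sum_{j\in I}g\big((\cdot-z_j)/\ell\big).
\]
If we take $m=1$ for $r\ge2$ and $m=J$ for $r<2$, then
\begin{equation}\label{eq:choice}
\ell^{k-s}(m\ell^d)^{\frac1r-\frac12}\ge c\ell^\omega .
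\end{equation}

A \emph{test functional of order $n\le k$} has the form
$\Lambda f=\int_\Omega\lambda\,\partial_d^nf$ with $\lambda\in C_c^\infty(\Omega)$.
We write $\Lambda_jf=\Lambda(f(z_j+\ell\,\cdot))$. For $s\le n$, integration by parts
and H\"older's inequality give
\begin{equation}\label{eq:test}
\frac1m\sum_{j\in I}|\Lambda_jf|\le C_\lambda\ell^s(m\ell^d)^{-\frac1r}|f|_\W,
\qquad
\sum_{j=1}^J|\Lambda_jf|^2\le C_\lambda\ell^{-d}\|f\|_{L_2(D)}^2 .
\end{equation}
All test functionals below are independent of $h$, $q$ and $\nu$.

Finally, $X_a$ denotes a maximal subset of $D$ with mutual distances at least $a$.
It belongs to $\X(a,a/2)$ and has at most $Ca^{-d}$ points. Starting from any cells
of size $\ell$ and discarding at most half of them, we can therefore ensure that
\begin{equation}\label{eq:sparse}
\text{each cell contains at most $C_2(\ell/h)^d$ points of }X_{h/2}.
\end{equation}

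\subsection{Screens}
We first construct a screen in the reference cell. Write $x=(x',x_d)$, and fix
$f_0\in C_c^\infty(\Omega)$ with $f_0(x)=x_d^{k-1}/(k-1)!$ on $[-\frac12,\frac12]^d$.

\begin{lemma}\label{lem:screen}
For every $\epsilon>0$, there are constants $t_\epsilon,C_\epsilon>0$ and a test
functional $\Lambda$ of order $k-1$ with $\Lambda f_0=1$ such that the following
holds. For $0<\hat q\le t\le t_\epsilon$, there are a set
$Y\subset(-\frac12,\frac12)^d$ with mutual distances at least $2\hat q$ and a
function $Z_0\in C_c^\infty(\Omega)$ with $|Z_0|\le1$ and $Z_0=f_0$ on $Y$, such that
\begin{gather}
|\Lambda e|\le\epsilon\big(\|e\|_{H^k(\Omega)}
+t^{-k}\hat q^{d/2}\|e\|_{\ell_2(Y)}\big)
\qquad\text{for all }e\in H^k(\Omega),\label{eq:pin}\\
t^{-k}\|Z_0\|_{L_2(\Omega)}+\|Z_0\|_{H^k(\Omega)}
+t^{-k}\hat q^{d/2}\|Z_0\|_{\ell_2(Y)}\le C_\epsilon\Theta_0 .\label{eq:cheap}
\end{gather}
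Here $\Theta_0=\sqrt{\log(1/t)}$ if $d=2$ and $t>\hat q$, and $\Theta_0=1$ otherwise.
\end{lemma}

\begin{proof}
Let $L\ge4$. In this proof, the constants $C$ do not depend on $L$, and $t$ is
assumed to be small in terms of $L$. Fix
$\phi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ independently of $L$, and choose
$\zeta\in C_c^\infty((-1/L,1/L))$, both nonnegative with integral one. Let
$\lambda(x)=\phi(x')\zeta(x_d)$, so that $\Lambda f_0=1$.

Normalize $e$ such that the bracket in \eqref{eq:pin} equals one, and set
\[
E(x_d)=\int\phi(x')e(x',x_d)\,dx',\qquad F=E^{(k-1)} .
\]
Then $\Lambda e=\int\zeta F$. Since $\|E\|_{H^k(-1,1)}\le C$, we have
$|F(\xi)-F(\xi')|\le C|\xi-\xi'|^{1/2}$. We will choose $Y$, independently of $e$,
such that
\begin{equation}\label{eq:xi}
|F(\xi)|\le CL^{-1/2}\qquad\text{for some }\xi\text{ with }|\xi|\le1/L .
\end{equation}
This implies $|\Lambda e|\le CL^{-1/2}$, which is \eqref{eq:pin} for $L$ large.

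\emph{Case 1: $t=\hat q$.} We use a corrugated sheet. Define $\delta>0$ by
$\delta^{k-1}=Lt^{k-1/2}$, so that $(k-1)\delta\le1/L$ for small $t$. With $a=2kt$,
let
\[
G_j=\big(a\mathbb Z^{d-1}+(2jt,0,\dots,0)\big)\cap(-\tfrac12,\tfrac12)^{d-1},\qquad
Y=\bigcup_{j=0}^{k-1}G_j\times\{j\delta\}.
\]
The shifts keep the points of $Y$ at mutual distance at least $2t$, however small
$\delta$ is. This is where $d\ge2$ is needed.

By the trace theorem, $g_j=\phi\,e(\cdot,j\delta)$ has norm at most $C$ in
$H^{k-1/2}(\R^{d-1})$. Expand $g_j$ in a Fourier series with a period
$P\in[2,3]\cap a\mathbb Z$. The coefficients satisfy
$\sum_n\|n\|_2^{2k-1}|\hat g_j(n)|^2\le C$. Only the nonzero frequencies in
$(P/a)\mathbb Z^{d-1}$ contribute to the error of the trapezoidal rule. As
$2k-1>d-1$, the Cauchy--Schwarz inequality gives
\[
\Big|E(j\delta)-a^{d-1}\sum_{x'\in G_j}g_j(x')\Big|
\le C\sum_{0\ne n\in(P/a)\mathbb Z^{d-1}}|\hat g_j(n)|\le Ct^{k-1/2}.
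\]
By our normalization, $\|e\|_{\ell_2(Y)}\le t^\kappa$. The trapezoidal sum is
therefore at most $Ct^{(d-1)/2}t^\kappa=Ct^{k-1/2}$ in modulus. Hence
$|E(j\delta)|\le Ct^{k-1/2}$ for $0\le j<k$. The mean value theorem for divided
differences provides $\xi\in[0,(k-1)\delta]$ with
\[
|F(\xi)|\le C\delta^{1-k}t^{k-1/2}=C/L,
\]
which proves \eqref{eq:xi}.

On the other hand,
$\|f_0\|_{\ell_2(Y)}\le Ct^{-(d-1)/2}\delta^{k-1}=CLt^\kappa$. The terms of
\[
Z_0=\sum_{y\in Y}f_0(y)\,\chi\big((\cdot-y)/t\big)
\]
have disjoint supports. Thus $\|Z_0\|_{L_2(\Omega)}\le CLt^k$,
$\|Z_0\|_{H^k(\Omega)}\le CL$ and $|Z_0|\le C\delta^{k-1}\le1$. This gives
\eqref{eq:cheap}.

\emph{Case 2: $t>\hat q$.} We use small clusters of critical total capacity. Let
$\gamma=t^{d-2}$ for $d\ge3$ and $\gamma=1/\log(1/t)$ for $d=2$, and put
$n=\lceil(L/\gamma)^{1/(d-1)}\rceil$. Then $n\to\infty$ and $nt\to0$ as $t\to0$.
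Divide the slab $(-\frac12,\frac12)^{d-1}\times(-\frac1{2n},\frac1{2n})$ into
$n^{d-1}$ cubes $V_i$ of side $1/n$. Their centers $p_i$ lie in $\{x_d=0\}$. Let
\[
U_i=B(p_i,C_3t),\qquad Y=2\hat q\,\mathbb Z^d\cap\bigcup_iU_i,
\]
where $C_3$ is so large that every ball of radius $\eta C_3t$ contains at least
$(t/\hat q)^d$ points of $2\hat q\,\mathbb Z^d$. For small $t$, we have
$B(p_i,2C_3t)\subset V_i$.

Let $g=\partial_d^{k-1}e$, and write $g_U$ for its mean over a set $U$. The numbers
\[
A_i=|e|_{k,V_i}+t^{-k}\hat q^{d/2}\|e\|_{\ell_2(Y\cap U_i)}
\]
satisfy $\sum_iA_i^2\le C$. Lemma~\ref{lem:local}, applied to $U_i$, yields
\[
|g_{U_i}|\le Ct^{\kappa-(k-1)}A_i\le C\gamma^{-1/2}A_i .
\]
Averaging the potential estimate
$|g(x)-g_{V_i}|\le C\int_{V_i}|\nabla g(z)|\,\|x-z\|_2^{1-d}dz$ over $x\in U_i$ and
using the Cauchy--Schwarz inequality, we find
\[
|g_{U_i}-g_{V_i}|\le C\int_{V_i}\frac{|\nabla g(z)|}{(t+\|z-p_i\|_2)^{d-1}}\,dz
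\le C\gamma^{-1/2}A_i .
\]
Poincar\'e's inequality and $n^{d-2}\le\gamma^{-1}$ now give
$n^d\int_{V_i}g^2\le C\gamma^{-1}A_i^2$. Summing over $i$, we arrive at
\[
n\int_{-1/(2n)}^{1/(2n)}F^2\le Cn\sum_i\int_{V_i}g^2
\le\frac{C}{n^{d-1}\gamma}\le\frac CL ,
\]
which proves \eqref{eq:xi}.

Finally, let $Z_0=f_0\sum_i\chi((\cdot-p_i)/(2C_3t))$. Its derivatives of order
$j\le k$ are bounded by $Ct^{k-1-j}$. Its support has measure at most
$Cn^{d-1}t^d$, and $Y$ has at most $Cn^{d-1}(t/\hat q)^d$ points. The square of the
left-hand side of \eqref{eq:cheap} is thus at most
$Cn^{d-1}t^{d-2}\le CL\Theta_0^2$.
\end{proof}

Next, we insert screens into a quasi-uniform set. We put
\[
\Theta=\begin{cases}\sqrt{\log(eH/T)},&\text{if $d=2$ and $\nu>q^\kappa$},\\
1,&\text{otherwise},\end{cases}
\]
and note that $\nu\le q^\kappa$ is equivalent to $T=q$.

\begin{lemma}\label{lem:design}
There is $t_*\in(0,1/4]$ such that, if $T\le t_*H$, there are $X\in\X(h,q)$, cells of
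size $\ell\asymp H$ and a test functional of order $k-1$ with the following
property. For every $I$, some $Z\in C_c^\infty(D)$ satisfies
\[
\sum_{j\in I}\Lambda_j\Q Z\ge\frac m2,\qquad
\sum_{j\in I}|\Lambda_jZ|\le\frac m4,\qquad
\|Z\|_{H^\beta(D)}\le C\Theta\sqrt m\,\ell^{-\kappa}T^{k-\beta}.
\]
If $T=q$, then in addition $\|Z|_X\|_2\le C\sqrt m\,\bnu\ell^{-\kappa}$.
\end{lemma}

\begin{proof}
Fix $M\ge\sqrt d$ with $C_2M^{-d}<1$, and take cells of size $\ell=H/M$ that satisfy
\eqref{eq:sparse}. If $H=h$, they contain no point of $X_{h/2}$. If $H>h$, each of
them contains at most $C_2M^{-2k}\nu^2\ell^{-2\kappa}\le\bnu^2\ell^{-2\kappa}$ such
points.

We apply Lemma~\ref{lem:screen} with $t=T/\ell$, $\hat q=q/\ell$ and a value of
$\epsilon$ that is chosen below. Afterwards, $t_*$ is chosen small in terms of
$\epsilon$ and $M$. By \eqref{eq:rel}, $t^{-k}\hat q^{d/2}=\ell^\kappa/\bnu$. Let $X$
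consist of the screens $z_j+\ell Y$, $j=1,\dots,J$, and of those points of $X_{h/2}$
whose distance from all screens is at least $2q$. Distinct screens are at least
$\ell\ge2q$ apart, and the fill distance of $X$ is at most $h/2+2q\le h$. Hence
$X\in\X(h,q)$.

The balls $B(z_j,R_0)$ are resolved, contain the respective cells and have bounded
overlap. Thus \eqref{eq:pin} and \eqref{eq:resolved} imply
\begin{equation}\label{eq:pinsum}
\sum_{j=1}^J|\Lambda_je|^2\le C\epsilon^2\ell^{2\kappa}\en e^2
\qquad\text{for all }e\in BL_k(\R^d).
\end{equation}
Let $f=f_0^I$ and $Z=Z_0^I$. The function $f-Z$ is bounded by $\|f_0\|_\infty+1$. It
vanishes on all screens and outside the cells indexed by $I$. Therefore
$\|(f-Z)|_X\|_2\le C\sqrt m\,\bnu\ell^{-\kappa}$. Moreover,
$|f|_k\le C\sqrt m\,\ell^{-\kappa}$. By Lemma~\ref{lem:stab},
\[
e=f-\Q Z=(f-\Q f)+\Q(f-Z)\qquad\text{satisfies}\qquad
\en e\le C\sqrt m\,\ell^{-\kappa}.
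\]
Neither this constant nor the one in \eqref{eq:pinsum} depends on $\epsilon$. We can
thus fix $\epsilon$ such that $\sum_{j\in I}|\Lambda_je|\le m/2$. Since
$\Lambda_jf=1$ for $j\in I$, the first assertion follows.

By \eqref{eq:cheap}, $|\Lambda_jZ|\le C\Theta_0t^k\le1/4$ if $t_*$ is small. As
$\Theta_0\le\Theta$, the same estimate gives
\[
T^{-k}\|Z\|_{L_2(\R^d)}+\|Z\|_{H^k(\R^d)}\le C\Theta\sqrt m\,\ell^{-\kappa},
\]
and the bound in $H^\beta$ follows by interpolation. If $T=q$, then $H=h$ and
$\Theta_0=1$. The only sites in the cells are then those of the screens, so the last
assertion also follows from \eqref{eq:cheap}.
\end{proof}

\subsection{Lower bounds}
The next lemma provides small data that produce a large spline, at each of the two
scales.

\begin{lemma}\label{lem:amplify}
There are $X\in\X(h,q)$, cells of size $\ell$ and a test functional such that, for
every $I$, some $\bs v\in\R^N$ satisfies
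\begin{equation}\label{eq:amplify}
\sum_{j\in I}\Lambda_j\Q\bs v\ge\frac m2,\qquad
\|\bs v\|_2\le C\sqrt m\,\bnu\ell^{-\kappa}.
\end{equation}
This can be achieved in each of the following two ways:
\begin{enumerate}
\item[(i)] with $\ell\asymp T$ and a functional of order $k$;
\item[(ii)] with $\ell\asymp H$ and a functional of order at least $k-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a test functional of order $k$ and $g\in C_c^\infty(\Omega)$ with
$\Lambda g=1$. Let $X=X_{2q}$, $\ell=MT$ with $M\ge1$, $f=g^I$ and $\bs v=f|_X$.
Lemmas~\ref{lem:global} and~\ref{lem:stab}, applied to the class $\X(2q,q)$, give
\[
\|f-\Q f\|_{L_2(D)}\le CT^k|f|_k\le CT^k\sqrt m\,\ell^{-\kappa}.
\]
By \eqref{eq:test}, $\sum_{j\in I}|\Lambda_j(f-\Q f)|\le CM^{-k}m$, which is at most
$m/2$ for a suitable constant $M$. Furthermore,
$\|\bs v\|_2\le C\sqrt m\,(\ell/q)^{d/2}=CM^k\sqrt m\,\bnu\ell^{-\kappa}$.

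(ii) Suppose first that $\bnu\ge(t_*h)^\kappa$. We use the construction in (i) with
$h/2$ in place of $q$. It has $X=X_h\in\X(h,q)$ and $\ell\asymp H$, and it gives
\eqref{eq:amplify} because $\max\{\nu,(h/2)^\kappa\}\le C\bnu$.

Otherwise, $H=h$, and we replace $q$ by $q'=\bnu^{1/\kappa}\in[q,t_*h)$. This shrinks
the class $\X(h,q)$, leaves $\bnu$ unchanged and turns $T$ into $q'$.
Lemma~\ref{lem:design} now yields \eqref{eq:amplify} with $\bs v=Z|_X$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:param}. Let $0<q\le h/4$, $\nu\ge0$, $H\le h_0$ and
$\beps\sim\mathcal N(\bs0,\sigma^2\bs I)$. With $X$ ranging over $\X(h,q)$, we have
\begin{align}
\sup_X\ \sup_{\|Z\|_{H^\beta(D)}\le1}|Z-\Q Z|_\W
&\ge c\,\Theta^{-1}H^\omega T^{\beta-k},\label{eq:A2}\\
\sup_X\ \sup_{\|\bs v\|_2\le1}|\Q\bs v|_\W&\ge cH^\omega\bnu^{-1},\label{eq:B2}\\
\sup_X\ \E|\Q\beps|_\W&\ge c\sigma\Gamma\bnu^{-1}\big(H^{\kappa-s}+T^{\kappa-s}\big).
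\label{eq:C2}
\end{align}
If $\beta=k$, then \eqref{eq:A2} holds without the factor $\Theta^{-1}$.
\end{theorem}

\begin{proof}
\emph{Proof of \eqref{eq:B2}.} We use Lemma~\ref{lem:amplify}(ii) if $s<k$. If
$s=k$, then $\omega=0$, and we use Lemma~\ref{lem:amplify}(i). By \eqref{eq:test}
and \eqref{eq:amplify},
\[
|\Q\bs v|_\W\ge c\ell^{-s}(m\ell^d)^{1/r},\qquad
\|\bs v\|_2\le C\bnu\ell^{-k}(m\ell^d)^{1/2}.
\]
The claim follows by choosing $m$ as in \eqref{eq:choice}.

\emph{Proof of \eqref{eq:C2}.} We use Lemma~\ref{lem:amplify}(ii) if $s<\kappa$ and
Lemma~\ref{lem:amplify}(i) otherwise. In both cases,
$\ell^{\kappa-s}\asymp H^{\kappa-s}+T^{\kappa-s}$. Define $\bs w_j\in\R^N$ by
$\Lambda_j\Q\bs v=\langle\bs w_j,\bs v\rangle$. Taking $I=\{j\}$ in
\eqref{eq:amplify} shows that
\[
\|\bs w_j\|_2\ge\theta,\qquad\text{where }\theta=c\ell^\kappa/\bnu .
\]
Hence $\E|\Lambda_j\Q\beps|\ge c\sigma\theta$ for all $j$. Now \eqref{eq:test} with
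$m=J$ gives $\E|\Q\beps|_\W\ge c\sigma\theta\ell^{-s}$, which is \eqref{eq:C2} for
$r<\infty$.

If $r=\infty$, then $s<\kappa$ and $\ell\asymp H$. By \eqref{eq:test} and the
$L_2$-case of \eqref{eq:B},
\[
\sum_{i=1}^J\langle\bs w_i,\bs v\rangle^2\le C\theta^2\|\bs v\|_2^2 .
\]
Inserting $\bs v=\bs w_j/\|\bs w_j\|_2$, we see that at most $C$ indices $i$ satisfy
$\|\bs w_i-\bs w_j\|_2\le\theta/2$. We can therefore select $cJ$ of the vectors with
mutual distances greater than $\theta/2$. Sudakov's minoration \cite[Chapter~3]{LT}
yields
\[
\E\max_j|\Lambda_j\Q\beps|\ge c\sigma\theta\sqrt{\log(cJ)}
\ge c\sigma\theta\sqrt{\log(1/H)},
\]
and we conclude by \eqref{eq:test} with $m=1$.

\emph{Proof of \eqref{eq:A2}.} Let first $\beta<k$ and $T\le t_*H$. Then $s\le k-1$.
The function $Z$ from Lemma~\ref{lem:design} satisfies
$\sum_{j\in I}|\Lambda_j(Z-\Q Z)|\ge m/4$. By \eqref{eq:test},
\[
|Z-\Q Z|_\W\ge c\ell^{-s}(m\ell^d)^{1/r},\qquad\text{whereas}\qquad
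\|Z\|_{H^\beta(D)}\le C\Theta T^{k-\beta}\ell^{-k}(m\ell^d)^{1/2}.
\]
The claim follows from \eqref{eq:choice}.

In the remaining cases, $\beta=k$ or $T>t_*H$, it suffices to prove the lower bound
$cH^{\omega+\beta-k}$. Let $X=X_{h/2}$, take cells of size $\ell=H/M$ that satisfy
\eqref{eq:sparse}, and let $Z=f_0^I$. Lemma~\ref{lem:stab}, applied to the class
$\X(h,h/4)$, gives
\[
|\Q Z|_k\le CH^{-k}h^{d/2}\|Z|_X\|_2\le CH^{-k}\sqrt m\,\ell^{d/2}
\le CM^{-k}|Z|_k .
\]
We fix $M$ such that the right-hand side is at most $|Z|_k/2$. Integrating by parts
$k-s$ times, we obtain
\[
c\,m\ell^{d-2k}\le\tfrac12|Z|_k^2\le(Z-\Q Z,Z)_k
\le C\ell^{s-2k}(m\ell^d)^{1-1/r}|Z-\Q Z|_\W .
\]
Thus $|Z-\Q Z|_\W\ge c\ell^{-s}(m\ell^d)^{1/r}$. Since
$\|Z\|_{H^\beta(D)}\le C\ell^{-\beta}(m\ell^d)^{1/2}$, the claim follows again from
\eqref{eq:choice}.
\end{proof}

\subsection{The exact order of the Kriging error}
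We return to the setting of \cite{AKMW}, in which the target lies in the native space
and the nugget equals the variance of the noise.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:param} with $\beta=k$. Let $0<q\le h/4$, $\nu>0$, $H\le h_0$,
$A\ge0$ and $\beps\sim\mathcal N(\bs0,\nu^2\bs I)$. Then
\[
\sup_{X\in\X(h,q)}\ \sup_{|Z|_{BL_k(D)}\le A}\E|Z-\mu|_\W\asymp
AH^\omega+\Gamma\min\{1,\nu q^{-\kappa}\}\big(H^{\kappa-s}+T^{\kappa-s}\big).
\]
\end{corollary}

\begin{proof}
Note that $\nu/\bnu=\min\{1,\nu q^{-\kappa}\}$. As $\Q$ reproduces $\Pol_{k-1}$, the
Bramble--Hilbert lemma allows us to replace $\|Z\|_{H^k(D)}$ by $|Z|_{BL_k(D)}$ in
\eqref{eq:A}. Adding \eqref{eq:C} gives the upper bound. For the lower bound, the
choice $Z=0$ and \eqref{eq:C2} give the second term. The first one follows from
\eqref{eq:A2}, since $\E|Z-\mu|_\W\ge|Z-\Q Z|_\W$ by Jensen's inequality.
\end{proof}

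\begin{remark}
Since $0\le\omega\le k$, we have
\[
H^\omega=h^\omega\max\{1,\nu h^{-\kappa}\}^{\omega/k}\le h^\omega(1+\nu h^{-\kappa}).
\]
For integer $s$ and small $H$, the bounds \eqref{eq:A} and \eqref{eq:B} therefore
imply \eqref{eq:old}. For $s<\kappa$ and $r<\infty$, our results have the following
further consequences.
\begin{enumerate}
\item[(i)] If $\nu\ge h^\kappa$ and $A\le1$, the worst-case expected error has the
order $(\nu^2h^d)^{(\kappa-s)/(2k)}$ for every $q$. It tends to zero with $h$, and
the mesh ratio plays no role.
\item[(ii)] If $\nu\le h^\kappa$, the noise term has the order
$h^{-s}\min\{h^\kappa,\nu(h/q)^\kappa\}$. For quasi-uniform sites and $s=0$, this is a
plateau of height $\nu$, like the one reported in \cite{AKMW}, but it ends when
$h^\kappa$ drops below $\nu$. Without a restriction on $q$, the order is
$h^{\kappa-s}$, however small $\nu>0$ is.
\item[(iii)] The bound \eqref{eq:A} equals $CH^{\omega+\beta-k}(H/T)^{k-\beta}$ times
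the norm of $Z$. A nugget with $\nu\ge h^\kappa$ thus reduces the relevant mesh ratio
from $h/q$ to $H/T=(h/q)^{d/(2k)}$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The worst-case error of universal Kriging with polyharmonic splines is governed by the
two lengths $H$ and $T$ and by the effective nugget $\bnu^2$. For targets in the
native space, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine it up to
constants in every dimension $d\ge2$, for deterministic as well as for Gaussian
noise. For rougher targets they do the same, unless $d=2$ and $\nu>q^\kappa$. We have
not decided whether the logarithmic gap in that case is due to the upper or to the
lower bound. The restriction $d\ge2$ is essential for the lower bounds, since for
$d=k=1$ and $\nu=0$ the predictor is the piecewise linear interpolant, which is
stable for every mesh ratio.

\end{document}
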